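\documentclass{article}
\usepackage{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\supp}{\operatorname{supp}}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\title{Telegrapher's Probability Flows on Closed Manifolds\\ via Singular Damping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that an initial layer in the damping turns the telegrapher's equation into a probability flow on every closed manifold. The damping is explicit: it behaves like $k/t$ for small times and tends to Kac's constant $2a$. Let $L$ be a smooth Langevin generator on a closed connected Riemannian manifold of dimension $n$, and let $c$ be the wave speed. If $k>2n$ and $a/c$ is large enough, depending on $k$ and $L$, then the telegrapher's equation for $L$ maps every probability measure to probability densities for all positive times, in spite of caustics. Moreover, its velocity field is pointwise bounded by $c$. The threshold $2n$ is optimal in every even dimension. The same conclusions hold for all $a\ge0$ once $k$ is large enough, depending on $L$. For the Laplacian on $\R^n$, probability measures are preserved exactly when $k\ge n-1$.
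On closed manifolds, the flow has the Langevin diffusion as its scaling limit, and for $a>0$ it converges exponentially to the Boltzmann distribution. For $k>2n+2$, the exact reverse flow ODE generates arbitrary data without time truncation. As a by-product, we obtain monotonicity inequalities of all orders for the heat kernel of a closed manifold.
\end{abstract}

%-------------------------------------------------------------------------
\section{Introduction}
A flow-based generative model needs a forward evolution which keeps probability densities nonnegative and carries them to a known latent distribution \cite{GenPhys}. The heat equation does this in any closed geometry, but its velocity field explodes near singular data. Duong, Chemseddine, Friz and Steidl \cite{DCFS} proposed to replace it by the \emph{telegrapher's equation}
\[
\partial_{tt}u+2a\,\partial_tu=c^2\Delta u .
\]
On the line, this equation describes Kac's random motion with speed $c$ \cite{Kac}, so the velocity is bounded. In higher dimensions its solutions may become negative. For this reason, the model of \cite{DCFS} and its successors \cite{Distill,OUK} use independent one-dimensional processes in the coordinates. This gives up the multi-dimensional equation, and it requires a product structure. Han, Meng, Manning and Ermon \cite{Distill} asked for a genuinely multi-dimensional process whose probability path solves a hyperbolic PDE and is asymptotically connected to diffusion.

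Behind this request stands a question about wave equations: \emph{which diffusions have a finite-speed counterpart of telegrapher type?} We prove that every smooth reversible elliptic diffusion on a closed manifold has one, provided that the damping is allowed to be singular at $t=0$. The strength of the singularity can be chosen to depend on the dimension only.

The closest earlier results concern flat space. There, the Euler--Poisson--Darboux equation, with damping $k/t$, has a nonnegative kernel for $k\ge n-1$ \cite{Weinstein}. Garra and Orsingher \cite{GO} related it to random flights and found further solvable dampings on the line. Maximum principles for hyperbolic equations are also known near the initial line in one space dimension \cite{Protter}, in flat space under conditions on derivatives of the data \cite{Sather}, and for operators with the hypergroup property \cite{BH}. We are not aware of an all-time positivity result on general closed manifolds, where waves refocus.

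\paragraph{Contributions}
Let $L=\Delta-\nabla V\cdot\nabla$ with smooth $V$ on a closed connected Riemannian manifold of dimension $n$. We study $\partial_{tt}u+b(t)\partial_tu=c^2Lu$ with the explicit damping \eqref{eq:damping}, which satisfies $\max\{2a,k/t\}\le b(t)\le 2a+k/t$.
\begin{enumerate}
\item Our main result is that the equation preserves probability, with velocity field $|v_t|\le c$, for all data and all times. This holds if $k>2n$ and $a/c\ge a_0(k,L)$, and also if $k\ge k_0(L)$ and $a\ge0$ (Theorem \ref{thm:main}).
\item The bound $2n$ cannot be lowered for even $n$, and $k_0$ cannot depend on $n$ alone (Proposition \ref{prop:sharp}). For the Laplacian on $\R^n$, the exact condition is $k\ge n-1$, and the conditional velocity has a closed form (Theorem \ref{thm:flat}).
\item Under the assumptions of the main result, the flow is the law of a random motion with speed at most $c$. It converges to the Boltzmann distribution if $a>0$, and to diffusion under Kac's scaling. If $k>2n+2$, the exact flow ODE is almost everywhere well posed and generates any target (Theorem \ref{thm:gen}).
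\item We deduce heat kernel inequalities of all orders which extend the Li--Yau monotonicity on closed manifolds (Corollary \ref{cor:LY}).
\end{enumerate}
The constants $a_0$ and $k_0$ come from compactness arguments and are not explicit.

\paragraph{Outline of the paper.}
Section \ref{sec:prelim} collects facts on heat and wave kernels, and Section \ref{sec:motivation} explains the obstacles. In Section \ref{sec:layer} we introduce the equation and solve it in $\R^n$. The main theorem is proved in Section \ref{sec:main}, and its consequences are drawn in Section \ref{sec:velo}. The appendix contains two proofs based on asymptotic expansions.

%-------------------------------------------------------------------------
\section{Preliminaries: Heat and Wave Kernels}\label{sec:prelim}
Let $M$ be a smooth connected Riemannian manifold of dimension $n\ge1$ which is closed, i.e.\ compact and without boundary. Let $V\in C^\infty(M)$, and let $\mu_\infty\propto e^{-V}\mathrm{vol}$ be the \emph{Boltzmann distribution}. We set
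\[
\operatorname{div}_VJ:=\operatorname{div}J-\nabla V\cdot J,\qquad L:=\operatorname{div}_V\nabla .
\]
Every reversible elliptic diffusion generator with smooth coefficients has this form for a suitable metric. The operator $-L$ has eigenvalues $0=\lambda_0<\lambda_1\le\dots$ with an orthonormal basis $e_0=1,e_1,\dots$ of $L_2(\mu_\infty)$. All densities and kernels on $M$ refer to $\mu_\infty$.

The heat kernel $p_\tau(x,y)$ of $e^{\tau L}$ is smooth and strictly positive. It satisfies Varadhan's formula \cite{Varadhan,Molchanov}
\begin{equation}\label{eq:varadhan}
\lim_{\tau\downarrow0}4\tau\log p_\tau(x,y)=-d(x,y)^2 .
\end{equation}
Its expansion near the diagonal, see \cite[Theorem 1.1]{Ludewig}, gives the standard bound $\sum_{\lambda_i\le\Lambda}|\nabla^je_i(x)|^2\le C\Lambda^{n/2+j}$ for $\Lambda\ge1$. By dyadic summation and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:weyl}
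\sum_{i\ge1}\lambda_i^{-s-j/2}\,|\nabla^je_i(x)|\,|e_i(y)|\quad\text{converges uniformly for } s>\tfrac n2,\ j=0,1,2 .
\end{equation}

It is convenient to use the squared time $z=t^2$. Let $\chi_\nu(z):=z_+^{\nu-1}/\Gamma(\nu)$ for $\nu>0$. This family extends to distributions for all real $\nu$, with $\chi_0=\delta_0$ and $\chi_\nu*\chi_{\nu'}=\chi_{\nu+\nu'}$. For $\nu>0$ and $\lambda\in\R$, define
\[
r_\nu(z,\lambda):=\sum_{j\ge0}\frac{(-\lambda/4)^j}{j!}\,\chi_{\nu+j}(z),\qquad R_\nu(z):=r_\nu(z,-L).
\]
Termwise integration yields
\begin{equation}\label{eq:laplace}
\int_0^\infty e^{-\beta z}r_\nu(z,\lambda)\dd z=\beta^{-\nu}e^{-\lambda/(4\beta)},\qquad\beta>0 .
\end{equation}
This is a form of the classical transmutation between wave and heat kernels \cite{Kannai}. Comparing Laplace transforms, we obtain the following identities, where $*$ acts in $z$:
\begin{align}
r_{\nu+q}&=\chi_q*r_\nu, \label{eq:raise}\\
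r_\nu(z,\lambda-a^2)&=\sum_{j\ge0}\frac{(a^2/4)^j}{j!}\,r_{\nu+j}(z,\lambda), \label{eq:shift}\\
r_{\nu+\nu'}(z,\lambda)&=2^{\nu+\nu'-1}\,(r_\nu*r_{\nu'})(z/2,\lambda). \label{eq:half}
\end{align}

The function $r_\nu/\chi_\nu$ is the normalized Bessel function of order $\nu-1$ at $\sqrt{z\lambda}$. Standard facts on Bessel functions are taken from \cite[Chapter 10]{NIST}. Let $\nu\ge\frac12$. By Poisson's integral, there is a random variable $Y_\nu\in[-1,1]$ with $\E Y_\nu^2=1/(2\nu)$ such that
\begin{equation}\label{eq:poisson}
r_\nu(z,\lambda)=\chi_\nu(z)\,\E\cos\big(Y_\nu\sqrt{z\lambda}\big).
\end{equation}
For $\lambda>0$ we also have
\begin{equation}\label{eq:decay}
|r_\nu(z,\lambda)|\le C_\nu\,\chi_\nu(z)\,(z\lambda)^{-(2\nu-1)/4}.
\end{equation}
By \eqref{eq:poisson} and the finite propagation speed of $\cos(t\sqrt{-L})$, the kernel $R_\nu(z;x,y)$ is supported in $\{d(x,y)^2\le z\}$.

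\emph{Notational conventions.} Gradients of kernels act on $x$. We often suppress $(x,y)$ and write $d=d(x,y)$. The modified Bessel functions are denoted by $I_\nu$ and $K_\nu$.

%-------------------------------------------------------------------------
\section{Motivation}\label{sec:motivation}
A wave which starts from a nonnegative datum can change its sign in two ways.

\paragraph{1. The initial front.}
For $n\ge2$, the kernel of $\cos(t\sqrt{-\Delta})$ is more singular than a measure on the sphere $|x|=t$. A bounded damping only changes the amplitude of this singularity. Hence positivity is lost, although the total mass is conserved when $\partial_tu(0)=0$. A damping of size $k/t$ gains $k/2$ derivatives, and this suffices in flat space.

\paragraph{2. Caustics.}
On a manifold, the front passes through conjugate points and comes back with a shifted phase. Even if the kernel has been made continuous, it may oscillate behind the first front. Curvature and drift also contribute lower order terms of either sign.

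\medskip
Our proof separates these effects. First, we show that the kernel is nonnegative in a thin layer behind the first front, also at the cut locus. Second, we show that a large damping $a$ averages the kernel in $z$ with a rapidly varying weight. Either this average is dominated by the layer, or it is close to a multiple of the heat kernel, by \eqref{eq:laplace}. In both cases it is nonnegative.

%-------------------------------------------------------------------------
\section{Telegrapher's Equation with an Initial Layer}\label{sec:layer}
\subsection{The Equation and its Solution}
Let $k,a\ge0$, $c>0$ and $m:=(k+1)/2$. We use the damping
\begin{equation}\label{eq:damping}
b(t):=\frac kt+2\rho(t),\qquad \rho(t):=a\,\frac{K_{m-1}(at)}{K_m(at)},
\end{equation}
with $\rho:=0$ for $a=0$. For $k=0$ this is Kac's damping $b=2a$, and for $k=2$ it is $b=\frac2t+\frac{2a^2t}{1+at}$.

Put $w(t):=\frac{2}{\Gamma(m)}(at/2)^mK_m(at)$, and $w:=1$ for $a=0$. Then
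\[
w(0)=1,\qquad w'=-\rho w,\qquad w''-\tfrac ktw'=a^2w .
\]
By the integral representation of $K_m$, the function $w(t)$ is a multiple of $e^{-at}\int_0^\infty e^{-s}s^{k/2}(s+2at)^{k/2}\dd s$. Taking the logarithmic derivative, we get
\begin{equation}\label{eq:rho}
\Big(a-\frac k{2t}\Big)_+\le\rho(t)\le a,\qquad w(t)\le C(1+t)^{k/2}e^{-at}.
\end{equation}

We write the telegrapher's equation $\partial_{tt}u+b\,\partial_tu=c^2Lu$ as a system for the density $u$ and the flux $J$:
\begin{equation}\label{eq:system}
\partial_tu+\operatorname{div}_VJ=0,\qquad \partial_tJ+b(t)J=-c^2\nabla u,\qquad u_0\,\mu_\infty=\mu_0,\quad J_0=0 .
\end{equation}
For a probability measure $\mu_0$, the solution is understood through its eigenfunction expansion. That is, $u_t=\phi(t,-c^2L)\mu_0$ and $J_t=-c^2\nabla\psi(t,-c^2L)\mu_0$, where
\begin{equation}\label{eq:ode}
\phi'=-\lambda\psi,\qquad\psi'+b\psi=\phi,\qquad\phi(0,\lambda)=1,\quad\psi(0,\lambda)=0 .
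\end{equation}
The change of time $t\mapsto ct$ replaces $(a,c)$ by $(a/c,1)$. In proofs we therefore take $c=1$ unless stated otherwise.

\begin{lemma}\label{lem:explicit}
Let $\kappa(t):=\frac12\Gamma(m)t^{-k}w(t)$. For $\lambda\ge0$, the unique solution of \eqref{eq:ode} is
\[
\phi=\kappa\,\big(2t\,r_m+\rho\,r_{m+1}\big)(t^2,\lambda-a^2),\qquad \psi=\kappa\,r_{m+1}(t^2,\lambda-a^2).
\]
\end{lemma}

\begin{proof}
Let $\Psi(t):=r_{m+1}(t^2,\lambda-a^2)$. Termwise differentiation gives $\Psi'=2t\,r_m$ and $\Psi''-\frac kt\Psi'=(a^2-\lambda)\Psi$. Up to the common factor $\frac12\Gamma(m)$, the stated functions are
\[
\phi=t^{-k}(w\Psi'-w'\Psi),\qquad\psi=t^{-k}w\Psi .
\]
The equations for $w$ and $\Psi$ give $\phi'=-\lambda\psi$, and the product rule gives $\psi'=\phi-b\psi$. The initial values follow from the series. The difference of two solutions has nonincreasing energy $\phi^2+\lambda\psi^2$, so its first component vanishes. Then so does its second one, since $b\ge0$.
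\end{proof}

Set $R_\nu^a(z):=r_\nu(z,-L-a^2)$. By the lemma, $|J_t|\le u_t$ holds for all data as soon as the kernels satisfy
\begin{equation}\label{eq:goal}
|\nabla R^a_{m+1}(z)|\le2\sqrt z\,R^a_m(z)+\rho(\sqrt z)\,R^a_{m+1}(z),\qquad z>0 .
\end{equation}
This one inequality contains both positivity and the velocity bound.

\subsection{The Flow in Euclidean Space}
For $L=\Delta$ on $\R^n$, we use the Lebesgue measure and the Fourier transform in place of $\mu_\infty$ and the eigenfunctions.

\begin{theorem}\label{thm:flat}
Let $a\ge0$ and $c>0$. The solution of \eqref{eq:system} on $\R^n$ is a probability measure for all $t>0$ and all $\mu_0$ if and only if $k\ge n-1$. In this case $|J_t|\le c\,u_t$ as measures. For $\mu_0=\delta_0$, $a>0$ and $|x|<ct$, the velocity $v_t=J_t/u_t$ is
\begin{equation}\label{eq:flatvelo}
v_t(x)=x\,\Big(t+\frac{K_{m-1}(at)}{K_m(at)}\;\frac sc\;\frac{I_\gamma(as/c)}{I_{\gamma-1}(as/c)}\Big)^{-1},
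\end{equation}
where $s:=\sqrt{c^2t^2-|x|^2}$ and $\gamma:=(k+1-n)/2$.
\end{theorem}

\begin{proof}
We have $p_{1/(4\beta)}(x,0)=(\beta/\pi)^{n/2}e^{-\beta|x|^2}$. Hence \eqref{eq:laplace} gives $R_\nu(z;x,0)=\pi^{-n/2}\chi_{\nu-n/2}(z-|x|^2)$ for $\nu\ge n/2$. If $k\ge n-1$, then by \eqref{eq:shift} the kernels $R^a_m$ and $R^a_{m+1}$ are nonnegative measures on $\{|x|^2\le z\}$, and $\nabla R^a_{m+1}=-2xR^a_m$. This proves \eqref{eq:goal}. The mass is $\phi(t,0)=1$. Inside the ball, the series \eqref{eq:shift} sum to
\[
R^a_{m+1}=\pi^{-n/2}(2s/a)^\gamma I_\gamma(as),\qquad R^a_m=\pi^{-n/2}(2s/a)^{\gamma-1}I_{\gamma-1}(as),
\]
which gives \eqref{eq:flatvelo}.

Conversely, suppose that the solution starting in $\delta_0$ consists of probability measures. As $t\downarrow0$, the characteristic functions $\phi(t,|\xi|^2/t^2)$ converge to $\Gamma(m)r_m(1,|\xi|^2)$. By L\'evy's theorem, this is the characteristic function of a random vector $Z$. Its power series gives
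\[
\E|Z|^{2j}=\frac{\Gamma(m)\,\Gamma(n/2+j)}{\Gamma(n/2)\,\Gamma(m+j)}\sim C\,j^{n/2-m}.
\]
Polynomial growth of the moments forces $|Z|\le1$. So the moments are bounded, and $m\ge n/2$.
\end{proof}

\begin{remark}
For $n=1$ and $k=0$, formula \eqref{eq:flatvelo} is the Kac velocity computed in \cite{DCFS}. For $a=0$, the kernel is the classical one of \cite{Weinstein,GO}. \hfill$\diamond$
\end{remark}

%-------------------------------------------------------------------------
\section{Telegrapher's Flows on Closed Manifolds}\label{sec:main}
The following theorem is our main result.

\begin{theorem}\label{thm:main}
Let $M$ and $V$ be as in Section \ref{sec:prelim}. There exist constants $a_0(k,M,V)$ for $k>2n$, and $k_0(M,V)>2n$, with the following property. Let $c>0$ and assume that
\begin{itemize}
\item[i)] $k>2n$ and $a\ge a_0\,c$, \quad or
\item[ii)] $k\ge k_0$ and $a\ge0$.
\end{itemize}
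Then, for every probability measure $\mu_0$ on $M$, the solution $(u,J)$ of \eqref{eq:system} is continuous on $(0,\infty)\times M$, every $u_t$ with $t>0$ is a probability density, and
\[
|J_t(x)|\le c\,u_t(x)\qquad\text{for all } t>0,\ x\in M .
\]
\end{theorem}

Until the end of its proof, we fix $k>2n$, that is, $m>n+\frac12$. By \eqref{eq:weyl} and \eqref{eq:decay}, the eigenfunction series of $R_m$, $R_{m+1}$ and $\nabla R_{m+1}$ converge locally uniformly on $[0,\infty)\times M\times M$. So these kernels are continuous, and uniformly in $x,y$,
\[
R_m=\chi_m(z)+O(z^{k/4-1/2}),\qquad R_{m+1}=\chi_{m+1}(z)+O(z^{k/4}),\qquad\nabla R_{m+1}=O(z^{k/4}).
\]
Since $\sqrt z\,\chi_m(z)$ is a multiple of $z^{k/2}$, there is $W>0$ with
\begin{equation}\label{eq:late}
R_{m+1}\ge0,\qquad|\nabla R_{m+1}|\le2\sqrt z\,R_m\qquad\text{for } z\ge W .
\end{equation}
The same bounds show that \eqref{eq:laplace}, \eqref{eq:raise} and \eqref{eq:shift} hold pointwise for these kernels.

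\subsection{The First Wave Front}
We start away from the cut locus. Let $U\subset M\times M$ be the open symmetric set of pairs $(x,y)$ such that $y$ is not a cut point of $x$. The next lemma follows from Hadamard's parametrix and is proved in Appendix \ref{app:hadamard}.

\begin{lemma}\label{lem:hadamard}
Let $\nu>n/2$ and let $\mathcal C\subset U$ be compact. There are $\delta_1,C_0>0$ such that, for $(x,y)\in\mathcal C$ and $0<z\le d^2+\delta_1$, the kernels $R_\nu$, $R_{\nu+1}$ and $\nabla R_{\nu+1}$ are integrable functions of $y$ and satisfy
\[
R_\nu\ge0,\qquad R_{\nu+1}\ge0,\qquad|\nabla R_{\nu+1}|\le2\sqrt z\,R_\nu+C_0\,1_{\{z>\delta_1\}}R_{\nu+1}.
\]
\end{lemma}

To cross the cut locus, we split geodesics at their midpoints, as Molchanov \cite{Molchanov} did for heat kernels. Differentiating only the first half would lose a factor $\sqrt2$ in the velocity bound. We recover it because the operators for the two halves commute.

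\begin{proposition}\label{prop:front}
There are $\delta,C_0>0$ such that, for all $x,y\in M$ and $0\le z\le d^2+\delta$,
\begin{equation}\label{eq:front}
R_m\ge0,\qquad R_{m+1}\ge0,\qquad|\nabla R_{m+1}|\le2\sqrt z\,R_m+C_0\,1_{\{z>\delta\}}R_{m+1}.
\end{equation}
Moreover, $\eta:=\frac12\min_{x,y}\int_0^{d^2+\delta/2}R_{m+1}(s;x,y)\dd s$ is positive.
\end{proposition}

\begin{proof}
For any $x,p,y\in M$ we have
\begin{equation}\label{eq:mid}
d(x,y)^2\le2d(x,p)^2+2d(p,y)^2 ,
\end{equation}
with equality exactly if $p$ is the midpoint of a minimizing geodesic from $x$ to $y$. In that case $(x,p)$ and $(p,y)$ belong to $U$. All pairs arising in this way form a compact set. Let $\mathcal C\subset U$ be a compact neighborhood of this set, and apply Lemma \ref{lem:hadamard} with $\nu:=m/2>n/2$. By compactness, there is $\delta\in(0,\delta_1)$ such that $(x,p)$ and $(p,y)$ lie in the interior of $\mathcal C$ whenever the two sides of \eqref{eq:mid} differ by at most $\delta$.

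Fix $x\in M$, $z>0$ and a smooth $f\ge0$ supported in $\{y: z<d(x,y)^2+\delta\}$. For $z_1,z_2>0$ with $z_1+z_2=z/2$, put
\[
H(z_1,z_2):=\big(R_\nu(z_1)R_\nu(z_2)f\big)(x).
\]
By finite propagation speed, only points $p\in M$ and $y\in\supp f$ with $d(x,p)^2\le z_1$ and $d(p,y)^2\le z_2$ contribute to this composition. For such points,
\[
d(x,y)^2\le2d(x,p)^2+2d(p,y)^2\le2z_1+2z_2<d(x,y)^2+\delta .
\]
Hence both pairs lie in the interior of $\mathcal C$, and $z_1<d(x,p)^2+\delta/2$, $z_2<d(p,y)^2+\delta/2$. So Lemma \ref{lem:hadamard} applies to both kernels wherever they contribute. It shows first that $g:=R_\nu(z_2)f$ is nonnegative on the closed ball of radius $\sqrt{z_1}$ around $x$. It then gives $H\ge0$, $(R_{\nu+1}(z_1)g)(x)\ge0$ and
\begin{equation}\label{eq:onehalf}
|\nabla R_{\nu+1}(z_1)g|(x)\le2\sqrt{z_1}\,H(z_1,z_2)+C_0\,1_{\{z>\delta\}}\,(R_{\nu+1}(z_1)g)(x).
\end{equation}

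By \eqref{eq:half},
\[
(R_m(z)f)(x)=2^{m-1}\int_0^{z/2}H\dd z_1,\qquad R_{m+1}(z)f=2^m\int_0^{z/2}R_{\nu+1}(z_1)R_\nu(z_2)f\dd z_1 .
\]
Both expressions are therefore nonnegative at $x$. Since $R_\nu(z_1)$ and $R_\nu(z_2)$ commute, $H$ is symmetric. Using $\sqrt{z_1}+\sqrt{z_2}\le\sqrt z$, we find
\[
\int_0^{z/2}2\sqrt{z_1}\,H\dd z_1=\int_0^{z/2}\big(\sqrt{z_1}+\sqrt{z_2}\big)H\dd z_1\le\sqrt z\int_0^{z/2}H\dd z_1 .
\]
Integrating \eqref{eq:onehalf} now gives the last inequality of \eqref{eq:front}, tested with $f$. As the kernels are continuous, \eqref{eq:front} follows by letting $f$ concentrate at a point.

The integral defining $\eta$ is continuous in $(x,y)$. If it vanished for some pair, then $R_m(\cdot\,;x,y)$ would vanish on $[0,d^2+\delta/2]$. By \eqref{eq:laplace}, we would get $\beta^{-m}p_{1/(4\beta)}(x,y)=O(e^{-\beta(d^2+\delta/2)})$ as $\beta\to\infty$. This contradicts \eqref{eq:varadhan}.
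\end{proof}

\subsection{From the Front to All Times}
For $d^2+\delta<z<W$ we have no information on signs. We remove this region by averaging. The argument is in the spirit of Fekete and P\'olya \cite{FP}, who detect the positivity of a function by multiplying its power series with a large power or exponential.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Continuity follows from Lemma \ref{lem:explicit}, \eqref{eq:weyl} and \eqref{eq:decay}, and the mass is $\phi(t,0)=1$. It remains to prove \eqref{eq:goal}.

For Part i), we show that for all large $a$,
\[
\mathcal E:=2\sqrt z\,R_m^a+\rho(\sqrt z)R^a_{m+1}-|\nabla R^a_{m+1}|\ge0 .
\]
For Part ii), we keep one fixed $k>2n$ and show that for all $q\ge q_0$,
\[
\mathcal E:=2\sqrt z\,R_{m+q}-|\nabla R_{m+q+1}|\ge0 .
\]
The coefficients in \eqref{eq:shift} are nonnegative. Hence the latter inequalities imply \eqref{eq:goal} with $m+q$ in place of $m$, for every $a\ge0$ and $q\ge q_0$. This gives Part ii) with $k_0:=k+2q_0$. We treat both parts together and call $a$, respectively $q$, \emph{the parameter}.

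\emph{Step 1: A common lower bound.}
Fix $z>0$ and $x,y\in M$, and define the following quantities.
\[
\begin{array}{lccccc}
\toprule
 & \theta & G(s) & A(s) & B & \beta\\ \midrule
\text{i)} & 1 & \dfrac{a^2}{2}\,\dfrac{I_1(a\sqrt s)}{a\sqrt s} & 2\sqrt z & \rho(\sqrt z) & \dfrac{a}{2\sqrt z}\\[3mm]
\text{ii)} & 0 & \chi_q(s) & \sqrt z+\dfrac{s}{\sqrt z} & \dfrac q{\sqrt z} & \dfrac qz\\
\bottomrule
\end{array}
\]
We claim that, with $F(s):=A(s)R_m(s)+B\,R_{m+1}(s)-|\nabla R_{m+1}(s)|$,
\begin{equation}\label{eq:average}
\mathcal E\ge\theta F(z)+\int_0^zG(z-s)F(s)\dd s .
\end{equation}
In Part i), we have $G=\sum_{j\ge1}\frac{(a^2/4)^j}{j!}\chi_j$, so that $R_\nu^a=R_\nu+G*R_\nu$ by \eqref{eq:raise} and \eqref{eq:shift}. In Part ii), we have $R_{\nu+q}=G*R_\nu$ and $2\sqrt z-A(s)=(z-s)/\sqrt z$. Moreover, $s\chi_q(s)=q\chi_{q+1}(s)$ yields
\[
\int_0^zG(z-s)\,(z-s)\,R_m(s)\dd s=q\,(G*R_{m+1})(z).
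\]
In both parts, the triangle inequality now gives \eqref{eq:average}.

We assume $a\ge2$ and $q\ge4$. Then $G$ is increasing and $G\ge\theta$. For $s\in[0,z]$ we have $2\sqrt s\le A(s)\le2\sqrt z$. Thus $F(s)\ge0$ for $s\le\delta$ by \eqref{eq:front}, and for $s\ge W$ by \eqref{eq:late}. In particular, we may assume $z>\delta$.

\emph{Step 2: For large $\beta$, the front dominates.}
Let $\beta\ge1$. In Part i), \eqref{eq:rho} gives $B\ge a/2$ once $a\ge k/\sqrt\delta$, and then $A=a/\beta\le2B$. In Part ii), we have $B=\sqrt{q\beta}\ge\sqrt q$ and $A\le2B/\beta\le2B$. For a large parameter, we therefore have $B\ge\max\{1,2C_0\}$ in both parts. By \eqref{eq:front} and the continuity of the kernels, we obtain for $s\in[0,z]$ that
\[
F(s)\ge\tfrac B2R_{m+1}(s)\ge0\quad\text{if } s\le d^2+\delta,\qquad F(s)\ge-C_1B\quad\text{if } s\le W ,
\]
where $C_1$ depends only on $k,M,V$. If $\ell:=z-d^2-\delta\le0$, we are done. Otherwise, \eqref{eq:average} and the monotonicity of $G$ give
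\begin{equation}\label{eq:balance}
\mathcal E/B\ge\eta\,G(\ell+\delta/2)-C_1(1+W)\,G(\ell).
\end{equation}

Next we show that, with an absolute constant $c_1>0$,
\begin{equation}\label{eq:growth}
G(\ell+\delta/2)\ge c_1e^{\beta\delta/4}\,G(\ell).
\end{equation}
In Part i), the logarithmic derivative of $I_1(\xi)/\xi$ is $I_2(\xi)/I_1(\xi)$. It is nonnegative and tends to $1$, so it is at least $\frac12$ outside a bounded interval. Furthermore,
\[
a\sqrt{\ell+\delta/2}-a\sqrt\ell\ge\frac{a\delta}{4\sqrt z}=\frac{\beta\delta}2 ,
\]
which proves \eqref{eq:growth}. In Part ii), we use $\ell<z$ and $\delta<z$ to get
\[
\frac{G(\ell+\delta/2)}{G(\ell)}\ge\Big(1+\frac{\delta}{2z}\Big)^{q-1}\ge e^{(q-1)\delta/(3z)}\ge e^{\beta\delta/4}.
\]
By \eqref{eq:balance} and \eqref{eq:growth}, there is $\beta_1\ge1$, depending only on $k,M,V$, such that $\mathcal E\ge0$ whenever $\beta\ge\beta_1$ and the parameter is large.

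\emph{Step 3: For bounded $\beta$, the heat kernel dominates.}
For $\nu\in\{m,m+1\}$ and $W'\ge W$, consider
\[
\int_0^{W'}e^{-\beta s}R_\nu(s;x,y)\dd s
\]
as a continuous function of $(\beta,x,y)$ on the compact set $[0,\beta_1]\times M\times M$. It is nondecreasing in $W'$ by \eqref{eq:late}. Its limit is $\beta^{-\nu}p_{1/(4\beta)}(x,y)>0$ for $\beta>0$, and $+\infty$ for $\beta=0$. By compactness, we can fix $W'$ and $\eta'>0$ such that both integrals are at least $2\eta'$ on the whole set.

Now let $\beta\le\beta_1$. Then $z\ge a^2/(4\beta_1^2)$, respectively $z\ge q/\beta_1$, so $z$ tends to infinity with the parameter. Uniformly in $s\in[0,W']$ and $\beta\le\beta_1$, we have
\[
\frac{A(s)}{A(0)}\to1,\qquad\frac{G(z-s)}{G(z)}-e^{-\beta s}\to0 .
\]
Indeed, in Part ii) the last quotient is $(1-s/z)^{q-1}$. In Part i) its logarithm is $-\int_{a\sqrt{z-s}}^{a\sqrt z}(I_2/I_1)(\xi)\dd\xi=-(1+o(1))\beta s$.

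We drop the nonnegative contribution of $s\ge W'$ from \eqref{eq:average}, including the term $\theta F(z)$. For a large parameter, this leaves
\[
\frac{\mathcal E}{G(z)}\ge\big(A(0)+B\big)\eta'-\int_0^{W'}|\nabla R_{m+1}(s)|\dd s .
\]
The integral is bounded uniformly in $x,y$, while $A(0)\ge\sqrt z\to\infty$. Hence $\mathcal E\ge0$ in this case as well.
\end{proof}

\begin{remark}
On a finite horizon $[0,T]$, the theorem also covers $L=\Delta-\nabla V\cdot\nabla$ on $\R^n$ for any smooth $V$, for instance the Ornstein--Uhlenbeck operator, if the data are supported in a ball of radius $R$. The solution only sees the concentric ball of radius $R+cT$, which can be placed in a flat torus. The constants then depend on $R+cT$. \hfill$\diamond$
\end{remark}

\subsection{Optimality of the Assumptions}
\begin{proposition}\label{prop:sharp}
\begin{itemize}
\item[i)] Let $M$ be the unit sphere of even dimension $n$, let $V=0$ and $0\le k<2n$. Then, for all $a\ge0$ and $c>0$, some smooth probability density evolves under \eqref{eq:system} into a function which takes negative values.
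\item[ii)] Let $a=0$, and let $D$ be the diameter of $M$. If $|J_t|\le c\,u_t$ for all smooth probability densities and all $t>0$, then $k+3\ge1/(\lambda_1D^2)$.
\end{itemize}
\end{proposition}

\begin{proof}
Part i) is proved in Appendix \ref{app:sphere}. For Part ii), let $e$ be an eigenfunction for $\lambda_1$ with $\min e=e(y)=-1$, and let $x$ be a zero of $e$. Put $\Psi(t,\cdot):=\Gamma(m+1)R_{m+1}(t^2)(1+e)$. By Lemma \ref{lem:explicit}, the assumption says that $|\nabla\Psi|\le\partial_t\Psi$. Hence $\Psi$ is nondecreasing along curves of speed at most $1$. With $T:=t+D$ and \eqref{eq:poisson}, we obtain
\[
t^{k+1}=\Psi(t,x)\le\Psi(T,y)=T^{k+1}\,\E\big[1-\cos(Y_{m+1}T\sqrt{\lambda_1})\big]\le T^{k+1}\frac{\lambda_1T^2}{2(k+3)}.
\]
For $t=(k+1)D/2$ we have $(T/t)^{k+1}\le\exp(2)<8$, and the claim follows.
\end{proof}

For a deep double-well potential on a fixed manifold, $\lambda_1$ is arbitrarily small. So $k_0$ cannot be bounded in terms of the dimension, and the dimensional threshold in Theorem \ref{thm:main} i) fails without Kac's damping $a$.

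%-------------------------------------------------------------------------
\section{Velocity Field and Relation to Diffusion}\label{sec:velo}
\subsection{The Generative Flow}
Let $\mu_t:=u_t\mu_\infty$. We define the velocity field by $v_t:=J_t/u_t$ where $u_t>0$, and by $v_t:=0$ elsewhere.

\begin{theorem}\label{thm:gen}
Under the assumptions of Theorem \ref{thm:main}, let $\mu_0$ be any probability measure on $M$ and let $T>0$.
\begin{itemize}
\item[i)] We have $|v_t|\le c$. There is a process $(X_t)_{t\in[0,T]}$ on $M$ with $c$-Lipschitz paths such that $X_t\sim\mu_t$ and $\dot X_t=v_t(X_t)$ for a.e.\ $t$. In particular, the Wasserstein distance satisfies $W_2(\mu_s,\mu_t)\le c|t-s|$.
\item[ii)] Let $a>0$ and $0<\omega<a-\sqrt{(a^2-c^2\lambda_1)_+}$. Then $\|u_t-1\|_\infty\le Ce^{-\omega t}$ for $t\ge1$, with $C$ independent of $\mu_0$.
\item[iii)] Let $k>2n+2$. For $\mu_T$-a.e.\ $x$, the flow ODE $\dot\varphi_t=v_t(\varphi_t)$, $\varphi_T=x$, has exactly one absolutely continuous solution on $[0,T]$. The map $\Phi(x):=\varphi_0$ satisfies $\Phi_\sharp\mu_T=\mu_0$. If also $a>0$ and $T\ge1$, then, with $\omega$ as in Part ii), every measurable extension of $\Phi$ to $M$ satisfies
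\[
\|\Phi_\sharp\mu_\infty-\mu_0\|_{\rm TV}\le Ce^{-\omega T}.
\]
\item[iv)] Fix $k>2n$ and let $a\to\infty$ with $c^2=2a$. Then assumption i) of Theorem \ref{thm:main} holds eventually, and $\mu_t$ converges narrowly to $(e^{tL}\mu_0)\,\mu_\infty$ for every $t>0$.
\end{itemize}
\end{theorem}

\begin{proof}
i) Theorem \ref{thm:main} gives $J_t=u_tv_t$ and $|v_t|\le c$. So $(\mu_t,v_t)$ solves the continuity equation. The curve is narrowly continuous on $[0,T]$, because its eigenfunction coefficients are continuous and the eigenfunctions span a dense subspace of $C(M)$.

Embed $M$ isometrically into a Euclidean space. By the superposition principle \cite[Theorem 8.2.1]{AGS}, a narrowly continuous curve of probability measures which solves the continuity equation with a bounded Borel field consists of the marginals of a random integral curve of that field. This curve stays in $M$ almost surely, since it does so at rational times.

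ii) For $\lambda\ge a^2+1$ and $t\ge1$, Lemma \ref{lem:explicit}, \eqref{eq:decay} and \eqref{eq:rho} give $|\phi(t,\lambda)|\le Ce^{-at}\lambda^{-k/4}$. These modes are summed by \eqref{eq:weyl}. For each of the finitely many other modes with $i\ge1$, formula \eqref{eq:poisson} bounds $|\phi(t,\lambda_i)|$ by a polynomial in $t$ times $\exp\big(-at+t\sqrt{(a^2-\lambda_1)_+}\big)$.

iii) For $k>2n+2$, the series for $u$ and $J$ may be differentiated once in $t$ and $x$, by \eqref{eq:weyl}, \eqref{eq:decay} and \eqref{eq:ode}. So $v$ is $C^1$ on the open set $\{t>0,\ u>0\}$. We show that $X$ stays in this set, by an argument known from Bohmian mechanics \cite{Bohm}. For $0<t_0<T$ and $\varepsilon>0$,
\[
\E\int_{t_0}^T\Big|\frac{\mathrm d}{\mathrm dt}\log\big(u_t(X_t)+\varepsilon\big)\Big|\dd t\le\int_{t_0}^T\!\!\int_M\big(|\partial_tu|+c|\nabla u|\big)\dd\mu_\infty\dd t<\infty .
\]
We have $u_T(X_T)>0$ almost surely. If $u_t(X_t)$ has a zero in $[t_0,T]$, then the integral inside the expectation tends to infinity as $\varepsilon\downarrow0$. By Fatou's lemma, this event has probability zero.

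Thus, almost surely, $v$ is $C^1$ near every point $(t,X_t)$ with $t\in(0,T]$. By local uniqueness for ODEs, any integral curve ending in $X_T$ agrees with $X$ on $(0,T]$, and by continuity also at $0$. So the conditional law of $X$ given $X_T$ is a Dirac measure. Hence $\Phi$ is measurable and $X_0=\Phi(X_T)$ almost surely. The last claim follows from Part ii), since push-forwards contract the total variation.

iv) We have $a/c=\sqrt{a/2}\to\infty$. For fixed $\lambda$ and large $a$, put $\tilde a:=\sqrt{a^2-c^2\lambda}$. Then Lemma \ref{lem:explicit} reads
\[
\phi(t,c^2\lambda)=t\,(a/\tilde a)^m\big(\tilde aK_m(at)I_{m-1}(\tilde at)+aK_{m-1}(at)I_m(\tilde at)\big).
\]
Use $K_\nu(\xi)\sim\sqrt{\pi/(2\xi)}\,e^{-\xi}$, $I_\nu(\xi)\sim e^\xi/\sqrt{2\pi\xi}$ and $a-\tilde a\to\lambda$. The right-hand side then tends to $e^{-\lambda t}$. For probability measures, convergence of all eigenfunction coefficients implies narrow convergence.
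\end{proof}

\begin{remark}
Since \eqref{eq:system} is linear in $\mu_0$, the field $v_t$ is the posterior mean of the conditional fields $v_t(\cdot\,|x_0)$ of the flows starting in $\delta_{x_0}$. It therefore minimizes the conditional flow matching loss \cite{Lipman}. All regression targets have norm at most $c$, and Lemma \ref{lem:explicit} expresses them through the spectrum of $L$. \hfill$\diamond$
\end{remark}

\subsection{Heat Kernel Inequalities of All Orders}
By \eqref{eq:laplace}, the heat flow is an average over time of the finite-speed flow with $a=0$. So it inherits inequalities from Theorem \ref{thm:main}.

\begin{corollary}\label{cor:LY}
Let $m:=(k_0+1)/2$, and let $h_\tau:=e^{\tau L}\mu_0$ for a probability measure $\mu_0$ on $M$. Then, for all $\tau>0$ and all integers $j\ge0$,
\[
(\tau^2\partial_\tau)^j\big(\tau^mh_\tau\big)\ge0\qquad\text{and}\qquad|\nabla\log h_\tau|^2-\partial_\tau\log h_\tau\le\frac m\tau .
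\]
\end{corollary}

\begin{proof}
Put $g(z):=R_m(z)\mu_0$, which is nonnegative by Theorem \ref{thm:main} ii) with $a=0$. By \eqref{eq:laplace}, we have $(4\tau)^mh_\tau=\int_0^\infty e^{-z/(4\tau)}g\dd z$. Each application of $\tau^2\partial_\tau$ multiplies the integrand by $z/4$, which proves the first claim. By \eqref{eq:goal} and the Cauchy--Schwarz inequality,
\[
(4\tau)^{2m+2}|\nabla h_\tau|^2\le\Big(\int_0^\infty2\sqrt z\,e^{-z/(4\tau)}g\dd z\Big)^2\le16\,(4\tau)^mh_\tau\;\tau^2\partial_\tau\big((4\tau)^mh_\tau\big).
\]
This is the second claim.
\end{proof}

For $V=0$, the gradient inequality is due to Li and Yau \cite{LY} under nonnegative Ricci curvature, with $m=n/2$. Zhang \cite{Zhang} proved it on all closed manifolds, with an explicit time-dependent constant in place of $m$. The gradient inequality implies the case $j=1$ of the first claim. To our knowledge, the validity of all orders $j$ with one exponent $m$ is new.

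%-------------------------------------------------------------------------
\section{Conclusions}
The probabilistic meaning of the telegrapher's equation is not tied to the line. With an initial layer of strength $k>2n$ and a sufficiently large damping $a$, the equation describes a motion of speed at most $c$ for every smooth Langevin generator on a closed $n$-manifold. This gives the multi-dimensional hyperbolic probability flow and the diffusion limit asked for in \cite{Distill}.

Our sampling guarantee concerns the exact velocity field. Learning and discretization errors are not treated here. It also remains open to estimate $a_0$ in terms of curvature and potential, and to determine the optimal threshold in odd dimensions.

%-------------------------------------------------------------------------
\appendix
\section{Appendix: Additional Proofs}
\subsection{Proof of Lemma \ref{lem:hadamard}}\label{app:hadamard}
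Since $r_{3/2}(t^2,\lambda)=\frac2{\sqrt\pi}\sin(t\sqrt\lambda)/\sqrt\lambda$, the kernel $1_{\{t>0\}}R_{3/2}(t^2;x,y)$ is $2/\sqrt\pi$ times the retarded fundamental solution of $\partial_{tt}-L_y$.

We use Hadamard's construction in the following form, see \cite[Chapter 2]{BGP} or \cite[Section 17.4]{Hormander}. There are $\alpha_j\in C^\infty(U)$, with $\alpha_0>0$, such that the sums of retarded Riesz distributions
\[
P_N(t;x,y):=1_{\{t>0\}}\sum_{j=0}^N\alpha_j(x,y)\,\chi_{j+(3-n)/2}(t^2-d^2)
\]
satisfy
\[
(\partial_{tt}-L_y)P_N=\tfrac2{\sqrt\pi}\,\delta_0(t)\,\delta_x(y)+E_N\qquad\text{on }\R\times U .
\]
Here $E_N$ is supported in $\{t\ge d\}$ and has any prescribed finite smoothness if $N$ is large.

\emph{Step 1: The parametrix is accurate just behind the front.}
Enlarge $\mathcal C$ to a compact neighborhood of itself in $U$, and set
\[
\mathcal C_\varepsilon:=\big\{(x,p): d(x,p)+d(p,y)\le d(x,y)+\varepsilon\ \text{ for some $y$ with }(x,y)\in\mathcal C\big\}.
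\]
We have $\mathcal C_0\subset U$, since in this case $p$ lies on the minimizing geodesic from $x$ to $y$. By compactness, $\mathcal C_\varepsilon\subset U$ for some $\varepsilon>0$. Choose $\vartheta\in C_c^\infty(U)$ equal to $1$ near $\mathcal C_\varepsilon$.

The difference $S:=1_{\{t>0\}}R_{3/2}(t^2)-\vartheta P_N$ vanishes for $t<d$. It solves a wave equation whose source has two parts. The first part is $-\vartheta E_N$. By energy estimates and Sobolev embedding, it contributes a $C^3$ function of $(t,x,y)$ if $N$ is large. The second part is supported at points $(t',p)$ with $t'\ge d(x,p)$ and $(x,p)\notin\mathcal C_\varepsilon$. For $(x,y)\in\mathcal C$, it can influence $(t,y)$ only if
\[
t\ge d(x,p)+d(p,y)>d(x,y)+\varepsilon .
\]
Hence, for $(x,y)\in\mathcal C$ and $t\le d+\varepsilon$, the difference $S$ agrees with a $C^3$ function which vanishes for $t\le d$. Since $\partial_z=\frac1{2t}\partial_t$, the derivatives $\partial_zS$ and $\nabla S$ are bounded there. With $\zeta:=z-d^2$, we have shown that
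\begin{equation}\label{eq:parametrix}
R_{3/2}(z)=\sum_{j=0}^N\alpha_j\,\chi_{j+(3-n)/2}(\zeta)+S\qquad\text{for }(x,y)\in\mathcal C,\ \zeta<\varepsilon^2 .
\end{equation}
This identity of distributions also holds across $z=0$. Indeed, in polar normal coordinates, the $j$-th term tested in $y$ is $z_+^{j+1/2}$ times a smooth function, so no term is concentrated at $z=0$.

\emph{Step 2: The inequalities.}
We convolve \eqref{eq:parametrix} in $z$ with $\chi_{\nu-3/2}$ and with $\chi_{\nu-1/2}$. This only involves smaller values of $z$. Put $\gamma:=\nu-n/2\in(0,\nu-\frac12]$. The remainders
\[
\chi_{\nu-3/2}*S=\chi_{\nu-1/2}*\partial_zS\qquad\text{and}\qquad\chi_{\nu-1/2}*\nabla S
\]
are $O(\zeta_+^{\nu-1/2})$, hence $O(\chi_{\gamma+1}(\zeta))$. Therefore, uniformly on the region considered,
\begin{align*}
R_\nu&=\alpha_0\chi_\gamma(\zeta)+O(\chi_{\gamma+1}(\zeta)),\\
R_{\nu+1}&=\alpha_0\chi_{\gamma+1}(\zeta)+O(\chi_{\gamma+2}(\zeta)),\\
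\nabla R_{\nu+1}&=-\alpha_0\chi_\gamma(\zeta)\,\nabla d^2+O(\chi_{\gamma+1}(\zeta)).
\end{align*}
Since $\gamma>0$, these functions are integrable in $y$ for every $z>0$. For small $\zeta$, the first two lines give $R_\nu\ge0$ and $R_{\nu+1}\ge\frac12\alpha_0\chi_{\gamma+1}(\zeta)$.

Finally, we have $|\nabla d^2|=2d$ and $\zeta\chi_\gamma(\zeta)=\gamma\chi_{\gamma+1}(\zeta)$, as well as $2(\sqrt z-d)\ge\zeta/\sqrt z$ for $\zeta\ge0$. Thus
\[
2\sqrt z\,R_\nu-|\nabla R_{\nu+1}|\ge\Big(\frac{\gamma\alpha_0}{\sqrt z}-C\Big)\chi_{\gamma+1}(\zeta).
\]
The right-hand side is nonnegative for small $z$, and it is at least $-C_0R_{\nu+1}$ for small $\zeta$. Choosing $\delta_1$ small finishes the proof. \hfill$\square$

\subsection{Proof of Proposition \ref{prop:sharp} i)}\label{app:sphere}
On the sphere, the distinct eigenvalues are $\Lambda_l=l(l+n-1)$, with multiplicities $N_l\sim C\,l^{n-1}$. Suppose that all smooth probability densities stay nonnegative. Take the datum $p_\varepsilon(x,\cdot)$ and evaluate the solution at $x$. This gives
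\[
\sum_{l\ge0}N_l\,e^{-\varepsilon\Lambda_l}\phi(t,\Lambda_l)\ge0 .
\]
Fix $j\in\{1,2\}$ and a nonzero $g\in C_c^\infty((-1,0))$ with $g\ge0$. Put $\sigma:=n-k/2>0$. We test in time and let $\varepsilon\downarrow0$, which is justified by the rapid decay shown below. For $0<h<1$ we obtain
\begin{equation}\label{eq:trace}
h^\sigma\sum_{l\ge0}N_l\int g(\tau)\,\phi(2\pi j+h\tau,\Lambda_l)\dd\tau\ge0 .
\end{equation}

Let $\omega_l:=l+(n-1)/2$, so that $\sqrt{\Lambda_l-a^2}=\omega_l+O(1/l)$. By Lemma \ref{lem:explicit} and Hankel's expansion of the Bessel functions, we have for large $l$
\[
\phi(t,\Lambda_l)=\omega_l^{-k/2}\operatorname{Re}\Big[e^{\mathrm i(t\omega_l-k\pi/4)}\big(C_k\,t^{-k/2}w(t)+O(1/l)\big)\Big].
\]
Here $C_k>0$, and the error bound holds for every $t$-derivative, locally uniformly in $t>0$. After integration by parts, the $l$-th term of \eqref{eq:trace} is therefore $O\big(h\,(hl)^{\sigma-1}(1+hl)^{-N}\big)$ for every $N$. Any finite number of terms contributes $O(h^\sigma)$.

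So \eqref{eq:trace} is a dominated Riemann sum. Put $\Theta:=\pi j(n-1)-k\pi/4$. As $h\downarrow0$, the sum converges to a positive multiple of
\[
\int_0^\infty\xi^{\sigma-1}\operatorname{Re}\Big[e^{\mathrm i\Theta}\int g(\tau)e^{\mathrm i\xi\tau}\dd\tau\Big]\dd\xi
=\Gamma(\sigma)\cos\Big(\Theta-\frac{\pi\sigma}2\Big)\int g(\tau)|\tau|^{-\sigma}\dd\tau .
\]
Now $\Theta-\pi\sigma/2=\pi j(n-1)-\pi n/2$. For even $n$, the cosine equals $(-1)^{j+n/2}$. It is negative for one of the two values of $j$, which contradicts \eqref{eq:trace}. \hfill$\square$

\end{document}
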